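# Sharp Accuracy Loss of Low-Order Observers for Second-Order Multi-vehicle Systems in Bearing-Persistently Exciting Ring Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Fidan, Johansson, Mårtensson and Hamel estimate the positions and velocities of $n$ double integrators from bearings, accelerations and one leader's position. They use either a centralized Riccati observer of order $\Theta(n^2)$ or a cascade whose order is linear in the size of the graph. This paper determines the worst-case cost of that saving on rings. Sensor errors are deterministic, with energy $\epsilon^2$, and observers are compared instant by instant. The error ellipsoid of the least-squares Riccati observer defines a time scale $\tau\ge1$, and bounds its position and velocity errors by $\tau^{3/2}\epsilon$ and $\tau^{1/2}\epsilon$. On every connected graph, a cascade of linear order guarantees $O(\tau^{7/2}\epsilon)$ and $O(\tau^{5/2}\epsilon)$. On a ring, this loss of $\tau^2$ is optimal up to graph-dependent constants. Every observer with fewer than $\lfloor(n-2)^2/2\rfloor$ states that depend continuously on the data incurs it on some collision-free, bearing-persistently exciting formation, even with exact bearings. On trees, the loss of the cascade is bounded independently of $\tau$.

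## I. Introduction

Vehicle teams without satellite positioning can localize themselves using cameras and accelerometers. As the team grows, the number of variables that its observer stores becomes a design constraint, and one needs to know what accuracy a given number of variables allows.

Bearing-based localization was first studied through bearing rigidity [2], and then through *bearing persistently exciting* (BPE) formations [3], which allow sparse graphs such as paths and rings. Building on Riccati observers [4], the authors of [1] treat second-order vehicles in $\mathbb R^d$. Their centralized observer has $2dn+dn(2dn+1)$ states. Their decentralized cascade runs small Riccati observers on individual edges and has linear order. Both are analyzed for exponential stability, and their accuracies are not compared. Later work uses Riccati-type gains to prescribe convergence rates in formation control [5]. In cooperative localization, the centralized filter can be decentralized exactly with quadratic total memory [6]. Frese [7] proposed near-optimal accuracy with linear storage as a goal for mapping algorithms.

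The closest lower bounds that we know concern streaming linear regression, which needs quadratically many bits [8] or additional samples [9]. There the regressors are dense and freely chosen or random. Here each measurement involves two neighbors in a fixed graph, and the bearings must come from a moving formation. Indeed, without acceleration errors, all the information in the bearings is a sum of fixed-size edge blocks.

This paper gives matching upper and lower bounds in the presence of acceleration errors. We call the *loss* of an observer the factor by which the error ellipsoid of the least-squares Riccati observer must be inflated to contain that observer's error. A time scale $\tau$, defined in Section III, measures the size of this ellipsoid at a given instant. With constants depending on the graph, the results are as follows.

1. On every connected graph, edge-wise Riccati observers followed by weighted fusion have loss $O(\tau^2)$. On trees the loss is $O(1)$. Given a bound on $\sup_t\tau(t)$, the fusion needs only neighbor communication.
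2. On a ring, every continuous observer with fewer than $\lfloor(n-2)^2/2\rfloor$ states has worst-case loss $\Omega(\tau^2)$, even if it is nonlinear, time-varying and centralized. The same holds, with $r$ in place of $n$, on graphs that contract to a ring of length $r$. A version for finitely many bits needs no continuity.

Thus, on a ring, raising the order from linear to almost $n^2/2$ does not improve the exponent, whereas the order of the centralized observer suffices to remove the loss.

Several tools are classical. We use deterministic least-squares filtering [10] and the information-weighted fusion of federated filtering and covariance intersection [11], [12]. Splitting the data into two stages is standard in streaming lower bounds [8], and the use of the Borsuk–Ulam theorem against continuous encodings goes back at least to [13]. The contributions here are the comparison inequality of Lemma 1 and the formations that attain it against every low-order observer.

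Section II collects preliminaries and Section III states the problem. Sections IV and V prove the upper and lower bounds. Section VI gives an example, and Section VII concludes.

## II. Preliminaries

Let $d\ge2$, and let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|\xi|_P^2=\xi^\top P\xi$. The $i$th coordinate of $v\in\mathbb R^d$ is $v^{(i)}$. For a unit vector $g$, set $\pi_g=I-gg^\top$.

### A. Graph theory

The graph $\mathcal G$ is undirected and connected. It has vertices $1,\dots,n$ and arbitrarily oriented edges $1,\dots,m$. Vertex 1 is the leader. For $z=(z_1,\dots,z_n)\in\mathbb R^{dn}$, put $\bar z_k=z_j-z_i$ if edge $k$ goes from $i$ to $j$, and put $\bar z_0=z_1$. By connectedness, there are constants $0<\lambda_-\le1\le\lambda_+$ with

$$\lambda_-|z|^2\le\sum_{k=0}^m|\bar z_k|^2\le\lambda_+|z|^2. \tag{1}$$

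**Definition 1.** A *cyclic partition* of length $r\ge3$ divides the vertices into nonempty sets $U_1,\dots,U_r$, each inducing a connected subgraph, such that two distinct sets are joined by an edge exactly when their indices are consecutive modulo $r$.

The largest such $r$ is the cyclicity of the graph [14]. A ring has $r=n$.

### B. Persistence of excitation

A direction $g(t)$ is *persistently exciting* (PE) if $\frac1T\int_t^{t+T}\pi_{g(s)}ds\ge\mu I$ for some $T,\mu>0$ and all $t\ge0$.

**Definition 2** ([1], [3])**.** Bearings $g_1,\dots,g_m$ are BPE if, for some $T,\mu>0$, all $t\ge0$ and all $z\in\mathbb R^{dn}$,

$$\frac1T\int_t^{t+T}\sum_{k=1}^m|\pi_{g_k(s)}\bar z_k|^2ds\ge\mu\sum_{k=1}^m|\bar z_k|^2 .$$

A formation $p(t)$ is BPE if its bearings $\bar p_k/|\bar p_k|$ are BPE.

In particular, a formation is BPE if all its bearings are PE.

## III. Problem formulation

The positions $p(t)\in\mathbb R^{dn}$ are of class $C^2$. The state $x=(p,v)$, with $v=\dot p$, obeys

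$$\dot x=Ax+B\ddot p,\qquad A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I\end{bmatrix}.$$

The *data* consist of an initial guess $x^\circ$ and continuous measured signals: accelerations $u^\circ(t)$, the leader's position $y_0(t)$, and unit bearings $g_k^\circ(t)$. Set $\Pi_0=I$, and set $\Pi_k=\pi_{g_k^\circ}$ and $y_k=0$ for $k\ge1$. Write $Rz=(\Pi_k\bar z_k)_{k=0}^m$ and $y=(y_k)_{k=0}^m$.

A *scenario* is a trajectory together with data. Its error energy is

$$J(t)=|x(0)-x^\circ|^2+\int_0^t\big(|\ddot p-u^\circ|^2+|Rp-y|^2\big)ds. \tag{2}$$

A scenario is *admissible* if $p,\dot p,\ddot p$ are bounded, all pairwise distances are bounded away from zero, and the true and measured bearings are both BPE. Our lower bounds use only admissible scenarios. Our upper bounds do not need admissibility.

With $C=[R\ \ 0]$, the benchmark is the centralized Riccati observer

$$\begin{aligned}\dot{\hat x}&=A\hat x+Bu^\circ+MC^\top(y-C\hat x),&\hat x(0)&=x^\circ,\\ \dot M&=AM+MA^\top-MC^\top CM+BB^\top,&M(0)&=I.\end{aligned} \tag{3}$$

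These are the equations of [1, Theorem 1], with least-squares weights replacing the constant positive definite weights used there. In the notation of [1], $\kappa=1$, $Q=(L_B+C_1)^\dagger$ and $S=BB^\top$.

Put $P=M^{-1}$, and write $\delta=(\delta_p,\delta_v)=x-\hat x$ for the error of any observer. By Lemma 4 in the Appendix, the observer (3) satisfies

$$|\delta(t)|_{P(t)}\le\sqrt{J(t)}. \tag{4}$$

**Definition 3.** For $\xi=(\xi_p,\xi_v)$ and $\sigma\ge1$, let

$$|\xi|_\sigma^2=\sigma^{-3}|\xi_p|^2+\sigma^{-1}|\xi_v|^2 .$$

The *localization time* $\tau(t)$ is the least $\sigma\ge1$ such that $|\xi|_\sigma\le|\xi|_{P(t)}$ for all $\xi$.

Hence (4) gives $|\delta_p|\le\tau^{3/2}\sqrt J$ and $|\delta_v|\le\tau^{1/2}\sqrt J$. Up to constants, these are the errors accumulated by dead reckoning for a time $\tau$. If the measured bearings are BPE, then $\tau(\cdot)$ is bounded, by the uniform observability used in [1, Theorem 1].

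**Definition 4.** An *observer of order $N$* has a state $\zeta(t)\in\mathbb R^N$ and an estimate $\hat x(t)$ such that, for all $0\le t_1\le t$:

1. $\zeta(t_1)$ is a continuous function of $x^\circ$ and of the signals on $[0,t_1]$, in the uniform norm;
2. $\hat x(t)$ is determined by $t_1$, $t$, $\zeta(t_1)$ and the signals on $[t_1,t]$.

An *$N_b$-bit observer* is defined in the same way, except that $\zeta(t_1)$ takes at most $2^{N_b}$ values and continuity is not required.

Definition 4 covers every forward complete differential equation driven by the signals whose right-hand side is continuous and locally Lipschitz in $\zeta$, with continuous initialization. The output map is arbitrary. Data-dependent dynamic gains count as states, as in [1], so (3) has order $dn(2dn+3)$.

The *loss* of an observer at level $\bar\tau\ge1$ is the least $\Lambda\in[0,\infty]$ such that

$$|\delta(t)|_{P(t)}\le\Lambda\sqrt{J(t)}$$

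in every admissible scenario and at every time with $\tau(t)\le\bar\tau$. Let $\Lambda_N(\bar\tau)$ be the infimum of the loss over observers of order at most $N$. The problem is to determine how $\Lambda_N(\bar\tau)$ grows with $\bar\tau$.

## IV. Localization and velocity estimation with linear order

We keep the two-level structure of [1], with two changes. Every edge receives a Riccati observer, whether or not it is PE. The second level weights each edge by its information matrix.

Let $H_kx=(\bar p_k,\bar v_k)$. For $k=0,\dots,m$, run the $2d$-dimensional version of (3) with output matrix $[\Pi_k\ \ 0]$, output $y_k$, input $\bar u^\circ_k$ and initial guess $H_kx^\circ$. Denote its estimate by $\hat x_k$ and its inverse Riccati matrix by $P_k$. The fused estimate is

$$\hat x=\Omega^{-1}\sum_{k=0}^mH_k^\top P_k\hat x_k,\qquad\Omega=\sum_{k=0}^mH_k^\top P_kH_k. \tag{5}$$

The matrix $\Omega$ is positive definite by (1). This observer has order $(m+1)d(2d+3)$.

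The next lemma bounds the information lost by treating the edges separately. It uses the identity from Lemma 4

$$|\xi|^2_{P(t)}=\min_{(z,\dot z)(t)=\xi}E_t(z),\qquad E_t(z)=|z(0)|^2+|\dot z(0)|^2+\int_0^t\big(|\ddot z|^2+|Rz|^2\big)ds. \tag{6}$$

The same identity holds for $P_k$, with $\Pi_k$ in place of $R$.

**Lemma 1.** For all $t\ge0$, $\sigma\ge1$ and $\xi\in\mathbb R^{2dn}$,

$$|\xi|_{P(t)}^2\le8\lambda_-^{-1}\sigma^4|\xi|_{\Omega(t)}^2+20|\xi|_\sigma^2. \tag{7}$$

If $\mathcal G$ is a tree, then $P(t)\le\lambda_-^{-1}\Omega(t)$.

*Proof.* Let $z_k$ be the minimizer of the $k$th edge problem with terminal state $H_k\xi$, and let $E_k$ be its cost. Then $\sum_kE_k=|\xi|_\Omega^2$.

Define the affine trajectory $\phi(s)=\xi_p+(s-t)\xi_v$. The function $\bar\phi_k-z_k$ and its derivative vanish at $t$, and its second derivative is $-\ddot z_k$. The Cauchy–Schwarz inequality gives

$$|\bar\phi_k(s)-z_k(s)|^2\le\tfrac13(t-s)^3E_k,\qquad|\dot{\bar\phi}_k(s)-\dot z_k(s)|^2\le(t-s)E_k. \tag{8}$$

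Since $\int_0^t|\Pi_kz_k|^2ds\le E_k$, it follows that

$$\int_{\max(0,t-\sigma)}^t|R\phi|^2ds\le\Big(2+\frac{\sigma^4}6\Big)\sum_kE_k\le3\sigma^4|\xi|_\Omega^2. \tag{9}$$

Suppose first that $t<\sigma$. By (8),

$$|\bar\phi_k(0)|^2+|\dot{\bar\phi}_k(0)|^2\le\big(2+\tfrac23\sigma^3+2\sigma\big)E_k\le5\sigma^4E_k .$$

Together with (1) and (9), this gives $E_t(\phi)\le8\lambda_-^{-1}\sigma^4|\xi|_\Omega^2$. Now (7) follows from (6).

Suppose next that $t\ge\sigma$. Let $\chi(\varsigma)=1-3\varsigma^2+2\varsigma^3$ on $[0,1]$ and $\chi(\varsigma)=0$ for $\varsigma>1$. Set $z(s)=\chi((t-s)/\sigma)\phi(s)$. This trajectory has zero initial state and terminal state $\xi$, and $|Rz|\le|R\phi|$. With $\varsigma=(t-s)/\sigma$,

$$\ddot z=\sigma^{-2}\chi''\xi_p-\sigma^{-1}(\varsigma\chi)''\xi_v .$$

Since $\int_0^1(\chi'')^2=12$ and $\int_0^1((\varsigma\chi)'')^2=36/5$, we have $\int_0^t|\ddot z|^2ds\le20|\xi|_\sigma^2$. Equations (6) and (9) again give (7).

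On a tree, the map $z\mapsto(\bar z_k)_{k=0}^m$ is bijective. The edge minimizers therefore assemble into one trajectory $z$ with terminal state $\xi$. By (1), $E_t(z)\le\lambda_-^{-1}\sum_kE_k$. ∎

**Theorem 1 (Upper bound).** For every connected graph, every scenario and every $t\ge0$, the observer (5) satisfies

$$|\delta(t)|_{P(t)}\le c\,\tau(t)^2\sqrt{J(t)},\qquad c=6400\sqrt{\lambda_+/\lambda_-}. \tag{10}$$

In particular, $|\delta_p|\le c\,\tau^{7/2}\sqrt J$ and $|\delta_v|\le c\,\tau^{5/2}\sqrt J$. On a tree, the factor $c\,\tau(t)^2$ in (10) can be replaced by $\sqrt{\lambda_+/\lambda_-}$.

*Proof.* Consider the inner product with block weights $P_k$. The vector $(H_k\hat x)_k$ is the orthogonal projection of $(\hat x_k)_k$ onto the subspace $\{(H_k\xi)_k:\xi\in\mathbb R^{2dn}\}$, which contains $(H_kx)_k$. Applying Lemma 4 to each edge and then (1), we obtain

$$|\delta|_\Omega^2\le\sum_k|H_kx-\hat x_k|_{P_k}^2\le\lambda_+J. \tag{11}$$

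Take $\sigma=40\tau(t)$ in (7). Then $20|\xi|_\sigma^2\le\frac12|\xi|_{\tau(t)}^2\le\frac12|\xi|_P^2$, so

$$P\le16\lambda_-^{-1}(40\tau)^4\,\Omega. \tag{12}$$

Combining (11) and (12) proves (10). On a tree, use the last assertion of Lemma 1 instead of (12). ∎

### A. Decentralized implementation

The linear solve in (5) can be replaced by the Luenberger-type layer

$$\dot{\check x}=A\check x+Bu^\circ+\gamma\sum_{k=0}^mH_k^\top P_k(\hat x_k-H_k\check x),\qquad\check x(0)=x^\circ. \tag{13}$$

This adds $2dn$ states. The equations of each vehicle involve only its own variables, its incident edges and its neighbors.

**Proposition 1.** For every $\tau_\infty\ge1$ there is a gain $\gamma>0$, depending only on $\mathcal G$, $d$ and $\tau_\infty$, with the following property. In every scenario with $\sup_t\tau(t)\le\tau_\infty$, the estimates (5) and (13) satisfy $|\hat x(t)-\check x(t)|_{P(t)}\le\sqrt{J(t)}$ for all $t$. In those scenarios, Theorem 1 therefore holds for $\check x$ with its constants increased by one.

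*Proof.* Constants in this proof depend only on $\mathcal G$, $d$ and $\tau_\infty$. Inserting the test trajectories of Lemma 1 with $\sigma=1$ into (6) and its edge versions shows that $P$ and all $P_k$ are uniformly bounded. By (21) in the Appendix, so is $\dot\Omega$. By (12) and $P\ge\tau_\infty^{-3}I$, we have $\Omega\ge\mu_0I$ for a constant $\mu_0>0$.

Put $w=\ddot p-u^\circ$, $\delta_k=H_kx-\hat x_k$ and $\rho_k=\Pi_k\bar p_k-y_k$. Applied to edge $k$, the identities (21) give

$$\tfrac d{dt}(P_k\delta_k)=-(A^\top+P_kBB^\top)P_k\delta_k+P_kB\bar w_k+[\Pi_k\ \ 0]^\top\rho_k .$$

By (11), $|P_k\delta_k|$ is at most a constant times $\sqrt J$. The error $\delta=x-\hat x$ satisfies $\Omega\delta=\sum_kH_k^\top P_k\delta_k$. Differentiating this identity shows that $F:=A\delta+Bw-\dot\delta$ obeys

$$|F|\le c_1\big(J^{1/2}+\dot J^{1/2}\big)$$

for a constant $c_1$ independent of $\gamma$.

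The difference $\Delta=\hat x-\check x$ solves $\dot\Delta=(A-\gamma\Omega)\Delta+F$ with $\Delta(0)=0$. If $\gamma'=\gamma\mu_0-1>0$, then

$$|\Delta(t)|\le\int_0^te^{-\gamma'(t-s)}|F(s)|\,ds\le c_1\Big(\frac1{\gamma'}+\frac1{\sqrt{2\gamma'}}\Big)\sqrt{J(t)} .$$

Since $P$ is bounded, a sufficiently large $\gamma$ proves the claim. ∎

## V. A lower bound for every low-order observer

Fix a cyclic partition of length $r\ge4$, numbered so that the leader lies in $U_1$. Throughout this section, $K\ge1$ denotes constants that depend only on $\mathcal G$, the partition and $d$.

The construction has two stages. In the first, the formation is almost collinear and bends slightly. Because the ring must close, each bend imposes a linear relation among all its side lengths, and these relations encode a matrix $X$. In the second, a large maneuver reveals a displacement $a$ in one half of the ring. The displacement in the other half is then $Xa$, and an observer must have retained $X$ to compute it.

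### A. The formations

Let $\alpha=\lceil(r-2)/2\rceil$, $\beta=\lfloor(r-2)/2\rfloor$ and

$$D=\alpha\beta=\lfloor(r-2)^2/4\rfloor .$$

Let $W_a$ and $W_b$ be the spaces of zero-sum vectors in $\mathbb R^r$ supported on $\mathcal A=\{1,\dots,\alpha+1\}$ and on $\mathcal B=\{\alpha+2,\dots,r\}$, respectively. Their dimensions are $\alpha$ and $\beta$. Set

$$l=(1,\dots,1,1-r),\qquad h=(\underbrace{1,\dots,1}_{\alpha},-\alpha,0,\dots,0)\in W_a .$$

Taking coordinate sums over $\mathcal A$ and $\mathcal B$ shows that

$$\mathbb R^r=\operatorname{span}\{\mathbf 1,l\}\oplus W_a\oplus W_b .$$

Let $\Gamma_a,\Gamma_b$ be the associated projections onto $W_a,W_b$. Fix an orthonormal basis $b_1,\dots,b_\beta$ of $W_b$.

The scenarios are indexed by a unit vector $a\in W_a$ and a pair $X=(X_0,X_1)$ of linear maps $W_a\to W_b$ with $\|X\|:=\max(\|X_0\|,\|X_1\|)\le1$. Put $X(s)=X_0+sX_1$ and

$$\theta^j(s)=(\Gamma_b-X(s)\Gamma_a)^\top b_j\in\mathbb R^r,\qquad j=1,\dots,\beta .$$

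Then

$$\theta^j(s)^\top l=0,\qquad\theta^j(s)^\top(a+X(s)a)=0. \tag{14}$$

Let $s_0=\beta+2$. Fix smooth functions $\psi,f:\mathbb R\to[0,1]$ such that:

- $\psi$ is supported in $(-1,0)$ and equals 1 on $[-\frac23,-\frac13]$;
- $f$ is supported in $(-s_0-1,1)$ and equals 1 on $[-s_0,0]$.

Given $\sigma\ge1$, $\epsilon>0$ and $t_*\ge(s_0+1)\sigma^5$, write

$$s=\frac{t-t_*}\sigma,\qquad t_1=t_*-\sigma,\qquad\mathcal I=[t_*-(s_0+1)\sigma^5,\ t_*+\sigma^5].$$

Let $\omega(t)=\sum_i\psi(t-i)$, where $i$ ranges over the positive integers with $[i-1,i]\cap\mathcal I=\emptyset$. This signal supplies excitation outside $\mathcal I$. Define

$$\begin{aligned}\ell(t)&=\epsilon\sigma^{7/2}f(s/\sigma^4)\,\big(a+X(s)a\big),\\ \theta(t)&=\sigma^{-2}\sum_{j=1}^\beta\psi(s+j)\,\theta^j(s)+\omega(t)\mathbf 1,\\ q_\nu(t)&=(l_\nu+\ell_\nu)(e_1+\theta_\nu e_2)+\psi(s)h_\nu e_2,\qquad\nu=1,\dots,r.\end{aligned} \tag{15}$$

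The vectors $l,\ell,h$ have zero sum, and (14) gives $\theta^\top(l+\ell)=0$. Hence $\sum_\nu q_\nu=0$, so the $q_\nu$ are the sides of a closed polygon at all times.

Number the vehicles of each $U_\nu$ by $\iota_i=0,\dots,|U_\nu|-1$, giving the leader number 0. Let $i_\nu$ be the vehicle numbered 0 in $U_\nu$. With $\epsilon_0=\epsilon\sigma^{-1/2}$, the true trajectory is

$$p_i=\sum_{\nu'<\nu}q_{\nu'}+\epsilon_0\iota_i\big(e_1+(\psi(s)+\omega(t))e_2\big),\qquad i\in U_\nu. \tag{16}$$

Thus $p_1=0$ and $p_{i_{\nu+1}}-p_{i_\nu}=q_\nu$, with indices taken modulo $r$. Let $p^X$ be the trajectory obtained by setting $\ell=0$ in these formulas.

The data are $x^\circ=x(0)$, $y_0=0$, $u^\circ=\ddot p^X$, and the following bearings. An *internal* edge, meaning one inside a set $U_\nu$, reports its true bearing. An edge from $U_\nu$ to $U_{\nu+1}$ reports $q_\nu/|q_\nu|$, with the sign reversed for the opposite orientation. When $r=n$, every $\iota_i$ is zero and all reported bearings are exact.

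**Lemma 2.** There is $K$ such that the following hold whenever $\epsilon\le K^{-1}\sigma^{-15/2}$.

1. Each scenario is admissible, and all its true and measured bearings are PE.
2. The guess $x^\circ$ is the same in all scenarios. The signals on $[0,t_1]$ are independent of $a$ and continuous in $X$. The signals on $[t_1,t_*]$ are independent of $X$.
3. $J(t_*)\le K\epsilon^2$.

*Proof.* 1) With $\varsigma=(t-t_*)/\sigma^5$,

$$\ell=\epsilon\sigma^{15/2}f(\varsigma)\big[\sigma^{-4}(a+X_0a)+\varsigma X_1a\big]. \tag{17}$$

For $K$ large, we therefore have $\sum_\nu|\ell_\nu|\le\frac14$ and $n\epsilon_0\le\frac14$. The first coordinates of any two vehicles then differ by at least $\epsilon_0$. The trajectory is smooth, and it is bounded together with its first two derivatives.

Outside $\mathcal I$, every true and measured bearing is parallel to $e_1+\omega e_2$. On each interval $[i-1,i]$ disjoint from $\mathcal I$, this direction takes two non-collinear values, so its projector integrates to a fixed positive definite matrix. Every window of length $|\mathcal I|+5$ contains such an interval. All bearings are thus PE.

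2) The state $x(0)$ does not involve $X$ or $a$. For $t\le t_1$ we have $\psi(s)=0$, so

$$\frac{q_\nu}{|q_\nu|}=\operatorname{sign}(l_\nu)\frac{e_1+\theta_\nu e_2}{\sqrt{1+\theta_\nu^2}} .$$

This signal and $\ddot p^X$ are independent of $a$ and continuous in $X$.

On $[t_1,t_*]$ we have $\theta=0$, so $p^X$ does not depend on $X$ there. For $\nu\in\mathcal A$, the value $\ell_\nu=\epsilon\sigma^{7/2}a_\nu$ is independent of $X$. For $\nu\in\mathcal B$, we have $q_\nu/|q_\nu|=\operatorname{sign}(l_\nu)e_1$. Internal bearings never depend on $X$ or $a$.

3) Each $p_i-p_i^X$ is a sum of terms $\ell_\nu e_1+\ell_\nu\theta_\nu e_2$. For any smooth compactly supported $G$ and any $T>0$,

$$\int\Big|\frac{d^2}{dt^2}\,T^{3/2}G\Big(\frac{t-t_*}T\Big)\Big|^2dt=\int|G''|^2 .$$

Apply this with $T=\sigma^5$ to (17), and with $T=\sigma$ to

$$\ell_\nu\theta_\nu=\epsilon\sigma^{3/2}\,(a+X(s)a)_\nu\sum_{j=1}^\beta\psi(s+j)\theta^j_\nu(s).$$

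It follows that $\int|\ddot p-u^\circ|^2dt\le K\epsilon^2$.

The initial and leader errors vanish. For $s\notin[-s_0,0]$, all edge vectors and measured bearings are parallel, so the bearing residuals vanish too. For $s\in[-s_0,0]$, each residual has norm at most $\sqrt2\,n\epsilon_0$. Their total energy is at most $2mn^2\epsilon_0^2s_0\sigma\le K\epsilon^2$. ∎

### B. Accuracy of the centralized observer

**Lemma 3.** Under the condition of Lemma 2, every scenario satisfies $\tau(t_*)\le K\sigma$.

*Proof.* Let $z$ be any trajectory with $E_{t_*}(z)\le1$. Write $z(t)=\sigma^{3/2}Z(s)$ and $\eta=\sigma^{-2}$. Then

$$\int_{-s_0}^0\big(|Z''|^2+\eta^{-2}|RZ|^2\big)ds\le1. \tag{18}$$

Each measured bearing is parallel to $e_1+\vartheta_ke_2$ for a slope $\vartheta_k$ with $|\vartheta_k|\le K$, and

$$|\Pi_k\bar Z_k|^2=\frac{\big(\bar Z_k^{(2)}-\vartheta_k\bar Z_k^{(1)}\big)^2}{1+\vartheta_k^2}+\sum_{i\ge3}\big(\bar Z_k^{(i)}\big)^2. \tag{19}$$

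Let $I_j=[-j-\frac23,-j-\frac13]$ for $j=0,\dots,\beta+1$. Call a function $F$ *tame* if $|F|+|F'|\le K$ on $[-s_0,0]$.

A fixed linear function $F$ of $Z$ is tame as soon as $\|F\|_{L^2(I_j)}\le K$ for one $j$. Indeed, (18) bounds $F''$ in $L^2$, so $F$ is an affine function plus a tame function, and all norms on affine functions are equivalent.

*Step 1: the leader and the transverse coordinates.* The leader term of (18) shows that $Z_1$ is tame. On $I_{\beta+1}$ all slopes vanish. By (19), coordinates $2,\dots,d$ of every $\bar Z_k$ are tame.

*Step 2: the large maneuver.* On $I_0$, internal edges have slope 1. Edges from $U_\nu$ to $U_{\nu+1}$ with $\nu\in\mathcal A$ have slope $h_\nu/(1+\ell_\nu)$, whose modulus is at least $4/5$. By (19) and Step 1, $\bar Z_k^{(1)}$ is tame for all these edges.

Let $V_\nu$ and $Y_\nu$ be the first and second coordinates of $Z_{i_{\nu+1}}-Z_{i_\nu}$. Both $V$ and $Y$ have zero sum. Each $U_\nu$ is connected, so $V_\nu$ is tame for $\nu\in\mathcal A$. We have

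$$V=\bar V\,l+\Gamma_aV+\Gamma_bV,$$

where $\bar V$ is the mean of $V_\nu$ over $\mathcal A$. Restricting this identity to $\mathcal A$ shows that $\bar V$ and $\Gamma_aV$ are tame.

*Step 3: closing the ring.* Fix $1\le j\le\beta$ and work on $I_j$. Internal edges have slope zero there, so their second coordinates have $L^2(I_j)$ norm at most $\eta$. Their first coordinates are tame by Step 2.

For each $\nu$, choose an edge from $U_\nu$ to $U_{\nu+1}$. Its slope is $\eta\theta^j_\nu(s)$. Its edge vector differs from $Z_{i_{\nu+1}}-Z_{i_\nu}$ by a signed sum of internal edge vectors. Hence (18) and (19) give

$$\|Y_\nu-\eta\,\theta^j_\nu V_\nu\|_{L^2(I_j)}\le K\eta .$$

Sum over $\nu$. The terms $Y_\nu$ cancel, and division by $\eta$ yields

$$\|\theta^{j\top}V\|_{L^2(I_j)}\le K .$$

Since $b_j^\top\Gamma_bV=\theta^{j\top}V+b_j^\top X(s)\Gamma_aV$, the function $b_j^\top\Gamma_bV$ is bounded in $L^2(I_j)$ and is therefore tame.

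This holds for every $j$, so $V$ is tame. With Steps 1 and 2, all of $Z$ is tame. In particular,

$$|(z,\dot z)(t_*)|_\sigma^2=|Z(0)|^2+|Z'(0)|^2\le K .$$

By (6) and homogeneity, $|\xi|_\sigma^2\le K|\xi|^2_{P(t_*)}$ for all $\xi$. The claim follows because $|\xi|^2_{K\sigma}\le K^{-1}|\xi|_\sigma^2$. ∎

### C. Accuracy of low-order observers

**Theorem 2 (Lower bound).** Let $\mathcal G$ have a cyclic partition of length $r\ge4$, and let $D=\lfloor(r-2)^2/4\rfloor$. There is $K\ge1$ such that, for all $\sigma\ge1$, $t_*\ge K\sigma^5$ and $0<\epsilon\le K^{-1}\sigma^{-15/2}$, there is a family of admissible scenarios with

$$\tau(t_*)\le K\sigma,\qquad J(t_*)\le K\epsilon^2,$$

for which the following hold.

1. Every observer of order $N<2D$ satisfies, in some scenario of the family,

$$|\delta_p(t_*)|\ge\tfrac14\sigma^{7/2}\epsilon\qquad\text{or}\qquad|\delta_v(t_*)|\ge\tfrac14\sigma^{5/2}\epsilon. \tag{20}$$

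2. If $N<D$, each of the two inequalities in (20) holds in some scenario.
3. Every $N_b$-bit observer satisfies $|\delta_p(t_*)|\ge\frac18\,2^{-N_b/D}\sigma^{7/2}\epsilon$ in some scenario.

The initial guess and the leader's position are exact throughout the family. If $r=n$, so are the bearings. The observer may be designed with knowledge of the family.

*Proof.* Take the family of Section V-A. Lemmas 2 and 3 give admissibility and the bounds on $\tau$ and $J$.

By Lemma 2, the observer state at $t_1$ is a function $\Phi(X)$ of $X$ alone. Suppose that $\Phi(X)=\Phi(X')$. For each $a$, the scenarios $(X,a)$ and $(X',a)$ have identical signals on $[t_1,t_*]$. The observer therefore returns the same estimate at $t_*$ in both.

At $t_*$, equation (15) gives $q_\nu=(l_\nu+\ell_\nu)e_1$ and $\dot q_\nu=\dot\ell_\nu e_1$, where

$$\ell=\epsilon\sigma^{7/2}(a+X_0a),\qquad\dot\ell=\epsilon\sigma^{5/2}X_1a .$$

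The map $p\mapsto(p_{i_{\nu+1}}-p_{i_\nu})_\nu$ has norm at most 2. The two true states thus satisfy

$$|p-p'|\ge\tfrac12\epsilon\sigma^{7/2}|(X_0-X_0')a|,\qquad|v-v'|\ge\tfrac12\epsilon\sigma^{5/2}|(X_1-X_1')a| .$$

Choose $a$ to attain the relevant operator norm. By the triangle inequality, some scenario has

$$|\delta_p(t_*)|\ge\tfrac14\epsilon\sigma^{7/2}\|X_0-X_0'\|,$$

and some scenario has

$$|\delta_v(t_*)|\ge\tfrac14\epsilon\sigma^{5/2}\|X_1-X_1'\| .$$

It remains to find well-separated parameters $X,X'$ with $\Phi(X)=\Phi(X')$.

1) The set $\{\|X\|=1\}$ is the unit sphere of a normed space of dimension $2D$, and $\Phi$ is continuous. If $N<2D$, Lemma 5 gives a point of this sphere with $\Phi(X)=\Phi(-X)$. Take $X'=-X$.

2) Apply the same argument separately to the $D$-dimensional subspaces $\{X_1=0\}$ and $\{X_0=0\}$.

3) Set $X_1=0$ and $\kappa=2^{-1-N_b/D}$. Choose a maximal $\kappa$-separated subset of the ball $\{\|X_0\|\le1\}$. The balls of radius $\kappa$ around its points cover the unit ball. Comparing volumes, it has at least $\kappa^{-D}>2^{N_b}$ points, so two of them have the same image under $\Phi$. ∎

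**Corollary 1.** Fix $d\ge2$ and a ring of $n\ge4$ vehicles. If

$$(n+1)d(2d+3)\le N<\lfloor(n-2)^2/2\rfloor,$$

then $\Lambda_N(\bar\tau)=\Theta(\bar\tau^2)$ as $\bar\tau\to\infty$. If $N\ge dn(2dn+3)$, then $\Lambda_N(\bar\tau)\le1$. On a tree with $n$ vertices, $\Lambda_N(\bar\tau)$ is bounded in $\bar\tau$ for every $N\ge nd(2d+3)$.

*Proof.* The upper bounds are Theorem 1 and (4). For the lower bound, note that $2D=\lfloor(n-2)^2/2\rfloor$. For $\bar\tau\ge K$, apply Theorem 2 with $\sigma=\bar\tau/K$. Either inequality in (20) gives

$$|\delta(t_*)|_{P(t_*)}\ge|\delta(t_*)|_{K\sigma}\ge\tfrac14K^{-3/2}\sigma^2\epsilon .$$

Since $\sqrt{J(t_*)}\le K^{1/2}\epsilon$, the loss is at least $\bar\tau^2/(4K^4)$. ∎

**Remark 1.** The exponent comes from a balance between the two sensors. Consider a bend of angle $\eta$ lasting a time $\sigma$, and a side-length error of size $E$. On a single edge, this error can be hidden by an acceleration error with energy of order $E^2\eta^2\sigma^{-3}$. If it violates the closure of the ring, it instead leaves a bearing residual with energy of order $E^2\eta^2\sigma$. The ratio $\sigma^4$ is the factor in Lemma 1.

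**Remark 2.** The obstruction persists without continuity. By part 3 of Theorem 2, matching the centralized position bound $O(\sigma^{3/2}\epsilon)$ on this family requires at least $2D\log_2\sigma-O(1)$ bits.

## VI. Illustrative example

For 100 vehicles in the plane, the results give the following worst-case losses.

| Graph | Order $N$ | $\Lambda_N(\bar\tau)$ as $\bar\tau\to\infty$ |
|---|---|---|
| Path | $N\ge1400$ | $O(1)$ |
| Ring | $1414\le N\le4801$ | $\Theta(\bar\tau^2)$ |
| Ring | $N\ge80600$ | at most 1 |

More generally, closing a path with one edge raises the order needed for bounded loss from $O(n)$ to $\Theta(n^2)$. The new edge supplies information that only an observer of quadratic order can fully use.

On a ring whose bearings are all PE, the decentralized observer of [1] has $18n$ states for $d=2$ and $33n$ states for $d=3$. Theorem 2 applies to it for $n\ge40$ and $n\ge70$, respectively. For such rings, neither retuning nor any continuous redesign of the same order avoids the loss $\Omega(\bar\tau^2)$.

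The lower bound also covers some generically bearing rigid graphs. For even $n\ge8$, join each vertex of a ring to its two nearest vertices on either side. This graph contains a spanning strip of triangles, and consecutive pairs of vertices form a cyclic partition of length $n/2$. In this case the construction uses small bearing errors as well as acceleration errors.

## VII. Conclusion

Under finite-energy sensor errors, edge-wise Riccati observers with information-weighted fusion lose at most a factor of order $\tau^2$ against the centralized least-squares observer. On rings, no continuous observer with fewer than $\lfloor(n-2)^2/2\rfloor$ states has a better worst-case exponent. Both architectures of [1] are therefore optimal on large rings in a precise sense. The cascade, with modified weights, has the best exponent in this range of orders. The quadratic order of the centralized observer is necessary, up to a constant factor, for bounded loss.

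The comparison is deterministic and pointwise in time. The hard formations spend long periods nearly collinear, and their excitation constants deteriorate as $\tau$ grows. We do not obtain a lower bound on the ratio of peak errors over all time, or on mean-square errors under random noise. The exact order at which the loss becomes bounded, between about $n^2/2$ and $2d^2n^2$, also remains open.

## Appendix

The first lemma is classical [10], and its short proof is included. We use the standard fact that the Riccati solution in (3) exists and is positive definite for all $t\ge0$.

**Lemma 4.** Consider (2) and (3) for a double integrator of any dimension, with any continuous $R$, $y$ and $u^\circ$. Then (4) holds. So does (6), where the minimum is over $C^1$ trajectories with absolutely continuous velocity and square-integrable acceleration.

*Proof.* Put $w=\ddot p-u^\circ$ and $\rho=Cx-y$. Then

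$$\dot P=-PA-A^\top P+C^\top C-PBB^\top P,\qquad\dot\delta=A\delta+Bw-MC^\top(C\delta-\rho). \tag{21}$$

Consequently,

$$\tfrac d{dt}|\delta|_P^2=|w|^2+|\rho|^2-|w-B^\top P\delta|^2-|\rho-C\delta|^2,$$

and integration gives (4). Similarly, $\mathbf z=(z,\dot z)$ satisfies

$$\tfrac d{dt}|\mathbf z|_P^2=|\ddot z|^2+|Rz|^2-|\ddot z-B^\top P\mathbf z|^2 .$$

Hence $|\mathbf z(t)|_{P(t)}^2\le E_t(z)$. Equality holds for the solution of $\dot{\mathbf z}=(A+BB^\top P)\mathbf z$ with $\mathbf z(t)=\xi$. ∎

**Lemma 5** (Borsuk–Ulam, see [15])**.** Let $\Phi$ be a continuous map from the unit sphere of a real normed space of finite dimension greater than $N$ into $\mathbb R^N$. Then $\Phi(X)=\Phi(-X)$ for some $X$ on that sphere.
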